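\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\w}{\bm{w}}
\newcommand{\tw}{\tilde{\bm{w}}}
\newcommand{\tg}{\tilde{\bm{g}}}

\title{Compressed Federated SAM Is Biased SGD:\\ A Short Convergence Proof for FedSynSAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedSynSAM combines local sharpness aware minimization (SAM), gradient compression and client sampling. Gu, Jin, Zhang and Dai derive its non-convex convergence rates from thirteen lemmas, with separate arguments for full and partial participation. We give one self-contained proof of both rates in about a page. A communication round is a biased gradient step whose bias and variance are controlled by a single number, and the triangle inequality bounds that number. The original statement needs a qualification. Its noise assumption is a variance bound in words, but its formula constrains only the direction of the stochastic gradient, and under that formula alone the statement is false. We prove the rates under the variance bound, with explicit problem-dependent constants, and give a counterexample for each departure from the printed statement.
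\end{abstract}

\section{Introduction}
\noindent Federated learning (FL) saves communication by letting clients take several local steps \cite{fedavg} and compress what they upload \cite{fedpaq}. Gu \emph{et al.} \cite{gu} observe that compression can sharpen the loss landscape. Their remedy, FedSynSAM, runs SAM \cite{sam} at the clients and uses synthetic data to steer the ascent step. Their main theoretical results \cite[Theorems 1 and 2]{gu} are $\cO(1/\sqrt T)$ stationarity bounds after $T$ rounds, for full and partial client participation.

The proofs in \cite{gu} follow the \emph{perturbed} global model. They therefore need the drift of the local models, the drift of the normalized perturbations, and an auxiliary uncompressed sequence. Seven of the thirteen lemmas are quoted from \cite{qu}, and the loss at the perturbed model is finally identified with the loss at the actual model as an approximation.

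None of these devices is needed. We compare every local gradient with the gradient at the unperturbed model that starts the round. Local training and SAM then have the same effect: they move the point of evaluation a short distance. The contributions are the following.
\begin{itemize}
\item We prove one finite-time bound for all participation levels and all ascent rules (Theorem~\ref{thm:main}). The proof has two short lemmas. It unrolls no recursion over local steps and quotes no result on FL or SAM.
\item We deduce both rates of \cite{gu}, with their dependence on the numbers of rounds, local steps and clients (Theorem~\ref{thm:rates}).
\item We show that the printed statement cannot be proved under every reading. The noise assumption must be a variance bound, the $\cO$-constant must depend on the problem, and a factor $L$ is missing from a step-size condition. Remark~\ref{rem:diff} lists all the differences, and Section~\ref{sec:ex} gives the counterexamples.
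\end{itemize}

\section{Related Work}
\noindent\textbf{Local updates and compression.} Non-convex analyses of FedAvg usually bound the squared client drift by a recursion over local steps, and then treat client sampling separately \cite{scaffold,yang}. Unbiased compression is added in \cite{fedpaq,fedcom}, and the division of the error into noise, sampling and drift is made explicit in \cite{fedvarp}. The recent analysis of Wang \emph{et al.} \cite{wang} allows more general noise and heterogeneity than ours, has no compression or perturbation, and builds its descent inequality in seven lemmas. Letting unsampled clients run virtually is taken from \cite{yang,wang}. Summing the local steps and splitting off the martingale noise is also known; see, e.g., \cite[Lemma D.10]{morishita}.

\noindent\textbf{Biased gradient methods.} Our last step is the standard descent inequality for biased SGD; see Ajalloeian and Stich \cite{biased}. Centralized SAM is treated as an inexact gradient method in \cite{khanh,adly}. That a fixed radius can prevent convergence, as in our Example~\ref{ex:floor}, is known \cite{siyun,adly}.

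\noindent\textbf{SAM-based FL algorithms.} The directional noise condition of \cite{gu} comes from FedSAM \cite{qu} and is also used for FedLESAM \cite{lesam}. FedVSSAM \cite{vssam} is analyzed under an ordinary variance bound, but has different local and global updates. The closest earlier result to ours is \cite[Proposition 1]{fedfft}, which also accounts for the perturbation as a bias and allows the mini-batch to be reused. It assumes full participation and a uniform bound on the second moment of the stochastic gradients, and has no compression, so it does not give the theorems of \cite{gu}.

Our ingredients are thus elementary, and the saving lies in their arrangement. Working with unsquared $L^2$ norms makes the local estimate one linear inequality, which also bounds the input of the compressor. A choice of centering then handles noise, compression and both participation schemes in one variance computation.

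\section{Preliminaries}
\subsection{Federated SAM with Gradient Compression}
\noindent The objective is $F=\frac1N\sum_{i=1}^N F_i$, where $F_i$ is the loss of client $i$, and $F(\cdot,\xi)$ is the loss on a mini-batch $\xi$. The initial model $\w^0$ is fixed and $F_0=F(\w^0)-\inf F$ is finite. In round $t$ the server draws a uniformly random set $\cS^t$ of $S$ clients. Each starts from $\w^t_{i,0}=\w^t$ and, for $0\le k<K$, computes
\begin{equation}
\tw^t_{i,k}=\w^t_{i,k}+\bm\epsilon^t_{i,k},\qquad
\w^t_{i,k+1}=\w^t_{i,k}-\eta_l\tg^t_{i,k},
\end{equation}
where $\tg^t_{i,k}$ is a stochastic gradient of $F_i$ at $\tw^t_{i,k}$. With $\Delta_i^t=\w^t_{i,K}-\w^t$ and a compressor $Q$, the server sets
\begin{equation}
\w^{t+1}=\w^t+\frac{\eta_g}{S}\sum_{i\in\cS^t}Q(\Delta_i^t).
\end{equation}
Given the earlier rounds, the random choices of different clients are independent of one another and of $\cS^t$.

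In FedSynSAM, $\bm\epsilon^t_{i,k}=\rho\bm g/\|\bm g\|$, with $\bm 0/0=\bm 0$. Here $\bm g$ is a local stochastic gradient in the first rounds. Later it mixes a local and a synthetic-data gradient with weights $\beta$ and $1-\beta$, the synthetic data being built from earlier global models. We use only that $\|\bm\epsilon^t_{i,k}\|\le\rho$.

\subsection{The Rates to Be Proved}
The proofs in \cite{gu} fix the parameters as
\begin{equation}\label{schedule}
\eta_l=\frac{1}{\sqrt T KL},\qquad \eta_g=\sqrt{KS},\qquad \rho=\frac1{\sqrt T},
\end{equation}
where $L$ is the smoothness constant. The two theorems assert
\begin{equation}\label{goal}
A_T:=\frac1T\sum_{t=1}^{T}\E\|\nabla F(\w^{t+1})\|^2=\cO(\cR),
\end{equation}
where, for $S=N$,
\begin{multline}\label{Rfull}
\cR=\frac{F^*L}{\sqrt{TKN}}+\frac\gamma T+\frac{L^2\sigma_l^2}{T^{3/2}\sqrt{KN}}\\
+\frac{q\sqrt K\gamma}{\sqrt{TN}L}+\frac{qL\sigma_l^2}{T^{3/2}\sqrt{KN}},
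\end{multline}
and, for $S<N$,
\begin{multline}\label{Rpart}
\cR=\frac{F^*L}{\sqrt{TKS}}+\frac{\sqrt K\gamma}{\sqrt{TS}}+\frac{L^2\sigma_l^2}{T^{3/2}K}\\
+\frac{q\sqrt K\gamma}{\sqrt{TS}L}+\frac{qL\sigma_l^2}{T^{3/2}\sqrt{KS}}.
\end{multline}
Here $F^*=F(\tw^0)-\inf F$ with $\tw^0=\w^0+\rho\frac{\nabla F(\w^0)}{\|\nabla F(\w^0)\|}$, and $\gamma=2\sigma_g^2+4L^2\rho^2(1-\cos\theta)$, where $\theta$ is the angle between the estimated and the true global perturbation. The constants $\sigma_g,\sigma_l,q$ are defined in Section~\ref{sec:conv}.

\section{Proposed Argument: One Biased Step per Round}
\noindent Fix a round, omit the superscript $t$, and let all $N$ clients run, although only the sampled ones are used. Put
\begin{equation*}
\eta=K\eta_g\eta_l,\quad a=KL\eta_l,\quad \lambda=\frac{L\eta}{S},\quad \chi=\bm 1_{\{S<N\}},
\end{equation*}
and rescale the local and the uploaded updates as
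\begin{equation}
\bm d_{i,k}=\frac1K\sum_{j<k}\tg_{i,j},\qquad \bm v_i=-\frac{Q(\Delta_i)}{K\eta_l}.
\end{equation}
Then $\w_{i,k}=\w-K\eta_l\bm d_{i,k}$, and the whole round is the step
\begin{equation}\label{step}
\w^{t+1}=\w-\eta\bm v,\qquad \bm v=\frac1S\sum_{i\in\cS}\bm v_i .
\end{equation}
Let $\E_t$ be the expectation given the earlier rounds. Write $\|\bm x\|_t=(\E_t\|\bm x\|^2)^{1/2}$ and $\Var_t\bm x=\|\bm x-\E_t\bm x\|_t^2$. The one quantity that we track is
\begin{equation}
D=\max_{i\in[N],\ 0\le k\le K}\|\bm d_{i,k}\|_t .
\end{equation}
In the norm $\|\cdot\|_t$, every gradient of the round is evaluated within $K\eta_lD+\rho$ of $\w$. By smoothness this costs at most
\begin{equation}
B=aD+L\rho .
\end{equation}
Conversely, $D$ exceeds the size of a noisy gradient at $\w$ by at most $B$. For $a<1$ these two facts bound $D$.

\section{Convergence Analysis}\label{sec:conv}
\noindent We work under four assumptions.

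\begin{Assumption}\label{a1}
(Smoothness). Every $\nabla F_i$ is $L$-Lipschitz.
\end{Assumption}

\begin{Assumption}\label{a2}
(Bounded heterogeneity). For all $i$ and $t$, $\|\nabla F_i(\w^t)-\nabla F(\w^t)\|\le\sigma_g$.
\end{Assumption}

\begin{Assumption}\label{a3}
(Bounded variance). Given everything before a local step, its noise $\bm n_{i,k}$ has mean zero and second moment at most $\sigma^2$. Either of two definitions may be used:
\begin{itemize}
\item[(a)] $\bm n_{i,k}=\tg_{i,k}-\nabla F_i(\tw_{i,k})$;
\item[(b)] $\bm n_{i,k}=\nabla F(\w_{i,k},\xi_{i,k})-\nabla F_i(\w_{i,k})$, provided that $\tg_{i,k}=\nabla F(\tw_{i,k},\xi_{i,k})$ and the local mini-batch losses are $L$-smooth.
\end{itemize}
\end{Assumption}

\begin{Assumption}\label{a4}
(Unbiased compression). $Q$ uses fresh randomness, and $\E Q(\bm x)=\bm x$ and $\E\|Q(\bm x)-\bm x\|^2\le q\|\bm x\|^2$ for every $\bm x$.
\end{Assumption}

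Assumptions \ref{a1}, \ref{a2} and \ref{a4} are those of \cite{gu}. Assumption~\ref{a3}(a) is what \cite{gu} states in words: its Section III-B takes $\tg_{i,k}$ to be unbiased for $\nabla F_i(\tw_{i,k})$, and its Assumption 3 bounds the variance by $\sigma^2$. Unbiasedness at $\tw_{i,k}$ can fail when the ascent and descent steps share a mini-batch, so we cover (b) as well. The formula displayed in \cite[Assumption 3]{gu} is a different condition,
\begin{equation}\label{dir}
\E_\xi\left\|\frac{\nabla F(\w,\xi)}{\|\nabla F(\w,\xi)\|}-\frac{\nabla F_i(\w)}{\|\nabla F_i(\w)\|}\right\|^2\le\sigma_l^2 .
\end{equation}
It always holds with $\sigma_l=2$, and we do not use it.

We first bound $D$, and then the bias and variance of \eqref{step}. Both lemmas assume Assumptions \ref{a1}--\ref{a4} and $a\le1/10$, and use the abbreviations $G=\|\nabla F(\w)\|$ and $\tau=\sigma/\sqrt K$. All proofs are in the Appendix.

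\begin{Lemma}\label{lem:local}
(Local updates). We have
\begin{equation}\label{Dbound}
D^2\le5\,(G^2+\sigma_g^2+\tau^2+L^2\rho^2),
\end{equation}
and, for every client $i$,
\begin{equation}\label{local}
\begin{aligned}
\|\E_t\bm d_{i,K}-\nabla F_i(\w)\|&\le B,\\
\|\bm d_{i,K}-\nabla F_i(\w)\|_t&\le\tau+B.
\end{aligned}
\end{equation}
\end{Lemma}

\begin{Lemma}\label{lem:server}
(Global update). We have $\|\E_t\bm v-\nabla F(\w)\|\le B$ and
\begin{equation}
S\Var_t\bm v\le qD^2+3(\chi\sigma_g^2+\tau^2+B^2).
\end{equation}
\end{Lemma}

\begin{theorem}\label{thm:main}
Let $\eta_l\le\frac1{10KL}$ and $\eta_g\eta_l\le\frac1{KL}\min(1,\frac{S}{50q})$. Under Assumptions \ref{a1}--\ref{a4}, for all $1\le S\le N$, $\rho\ge0$ and $T\ge1$,
\begin{multline}\label{main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\w^t)\|^2\le\frac{4F_0}{\eta T}+6\lambda\Big(\chi\sigma_g^2+\frac{\sigma^2}K\Big)\\
+(80a^2+10q\lambda)\Big(\sigma_g^2+\frac{\sigma^2}K\Big)+17L^2\rho^2 .
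\end{multline}
\end{theorem}

\begin{theorem}\label{thm:rates}
Under Assumptions \ref{a1}--\ref{a4}, with the parameters \eqref{schedule} and $T\ge\max(100,\,KS,\,2500q^2K/S)$,
\begin{multline}\label{rate}
A_T\le100\bigg(\frac{F^*L+(1+q)\sigma^2}{\sqrt{TKS}}+\frac{\sigma_g^2+L^2}{T}\\
+\frac{(q+\chi)\sqrt K\sigma_g^2}{\sqrt{TS}}\bigg).
\end{multline}
If moreover $F_0>0$ and $T\ge L/F_0$, then
\begin{equation}\label{recover}
A_T\le100\bigg(1+L+\frac{2L^2\sqrt{KS/T}+2(1+q)\sigma^2}{LF_0}\bigg)\cR .
\end{equation}
Hence \eqref{goal} holds for both full and partial participation, with a constant that does not depend on $T$, $K$, $N$, $S$, $\gamma$ or $\sigma_l$.
\end{theorem}

\begin{Remark}
The calculations in \cite{gu} use the noise level $\sigma=L\rho\sigma_l$ (see Lemma 8 there). At that level the factor in \eqref{recover} tends to $100(1+L)$ as $T\to\infty$. The same is true when the descent step uses the exact gradient $\nabla F_i(\tw_{i,k})$, since Assumption~\ref{a3}(a) then holds with $\sigma=0$.
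\end{Remark}

\begin{Remark}\label{rem:diff}
Theorem~\ref{thm:rates} differs from a literal reading of \cite{gu} in three ways.
\begin{enumerate}
\item Assumption~\ref{a3} replaces \eqref{dir}. Under \eqref{dir} alone, \eqref{goal} is false for a fixed problem (Example~\ref{ex:dir}). For a shared mini-batch, the smoothness in (b) cannot simply be dropped (Example~\ref{ex:batch}).
\item The constant in \eqref{recover} depends on the problem, and we require $F_0>0$. The dependence on $\sigma$ and $L$ and the condition on $F_0$ are necessary (Examples \ref{ex:sigma} and \ref{ex:L}). A bound with an absolute constant needs the term $L^2/T$ of \eqref{rate} (Example~\ref{ex:floor}).
\item Besides $a\le\frac1{10}$ and $L\eta\le1$, we require $\eta\le\frac{S}{50Lq}$, whereas \cite{gu} requires $\eta\le\frac{S}{150q}$ for $S=N$ and $\eta\le\frac{S}{12L+150q}$ for $S<N$. Our condition follows from these if $L\le3$, and under \eqref{schedule} it holds for any $L$ once $T$ is large. The factor $L$ cannot be omitted (Example~\ref{ex:step}). It is present in \cite[Lemma 5]{gu} but is lost when that lemma is applied.
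\end{enumerate}
\end{Remark}

\begin{Remark}
Theorem~\ref{thm:main} applies equally to FedSAM, FedLESAM and, with $\rho=0$, compressed FedAvg. Since $\gamma\ge2\sigma_g^2$, we obtain \eqref{recover} even with the most favorable value $\theta=0$, whatever the quality of the synthetic data. These rates therefore do not distinguish between ascent rules.
\end{Remark}

\section{Counterexamples}\label{sec:ex}
\subsection{Setups}
\noindent This section justifies Remark~\ref{rem:diff} and is not used in the proofs. The model is a scalar $x$. We take $K=1$, $\beta=1$, $\sigma_l=2$, $T\ge100$ and the parameters \eqref{schedule}. Unless stated otherwise, $L=S=q=1$, $Q$ is the identity, and all clients are identical, so that $N=1$ tests \eqref{Rfull} and $N=2$ tests \eqref{Rpart}. In this default setting $\gamma\le8/T$ and
\begin{equation*}
x^{t+1}=x^t-\tilde g^t/\sqrt T,\qquad \cR=\cO(F^*T^{-1/2}+T^{-3/2}).
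\end{equation*}
When two losses $l_1,l_2$ are given, a mini-batch is one of them, chosen uniformly. Otherwise gradients are exact.

\subsection{The Noise Assumption}
\begin{Example}[Condition \eqref{dir} is not enough]\label{ex:dir}
Let $l_1=-e^x$, $l_2=x^2+e^x$ and $x^0=1$, so that $F=x^2/2$ and $\cR\to0$. With probability $2^{-(T+1)}$ the first $T+1$ descent steps all use $l_1$, and then $x^{t+1}\ge x^t+e^{x^t-1}/\sqrt T$. On this event we get in turn
\begin{gather*}
x^{T-1}\ge1+(T-1)/\sqrt T\ge\sqrt T,\\
x^T\ge e^{\sqrt T-1}/\sqrt T\ge T+1,\qquad x^{T+1}\ge e^T/\sqrt T .
\end{gather*}
Thus $A_T\ge2^{-(T+1)}e^{2T}/T^2\to\infty$. This holds for every ascent rule, with a fresh or a shared mini-batch.
\end{Example}

\begin{Example}[A shared mini-batch]\label{ex:batch}
Let $l_{1,2}=x^2/2\pm h(x)$ and $x^0=1$, where $h$ is smooth, $|h'|\le2$, $h'(1)=2$, $h'(1+\rho)=-1-\rho$ and $h'(1-\rho)=1-\rho$. The variance is at most $4$ at every point. The ascent step moves to $1+\rho$ under $l_1$ and to $1-\rho$ under $l_2$, and $l_1'(1+\rho)=l_2'(1-\rho)=0$. The model never moves, so $A_T=1$ while $\cR\to0$.
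\end{Example}

\subsection{The Constants}
\begin{Example}[Dependence on $\sigma$ and $F_0$]\label{ex:sigma}
Let $l_{1,2}=x^2/2\pm\sigma x$ with $\sigma\ge2$. Then $x^{t+1}$ lies within $\rho/\sqrt T$ of $(1-T^{-1/2})x^t\mp\sigma/\sqrt T$, where the sign is independent of $x^t$. Hence $A_T\ge(\sigma-1)^2/T$ for any $x^0$, whereas $\cR$ does not involve $\sigma$. For $x^0=0$ we have $F_0=0$ and $\cR=\cO(T^{-3/2})$, so \eqref{goal} fails.
\end{Example}

\begin{Example}[Dependence on $L$]\label{ex:L}
Let $N=S=2$, $F_{1,2}=L(x\pm1)^2/2$ and $x^0=L^{-1/2}$. Let $Q(x)$ be $0$ or $2x$ with equal probability, so $q=1$. Then $\sigma_g=L$ and $\lim\sqrt T\cR\le2L$. Put $\alpha=\sqrt{2/T}$ and $y_{1,2}=x^t+\epsilon_{1,2}\pm1$. Since $y_1-y_2\ge1.8$,
\begin{align*}
\E_t(x^{t+1})^2&=\Big(x^t-\alpha\frac{y_1+y_2}2\Big)^2+\frac{\alpha^2}4(y_1^2+y_2^2)\\
&\ge(1-3\alpha)(x^t)^2-\alpha\rho^2+0.4\alpha^2 .
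\end{align*}
As $\rho^2\le0.1\alpha$, this gives $\E(x^t)^2\ge\frac\alpha{10}(1-(1-3\alpha)^t)$. Therefore $\liminf A_T/\cR\ge L/20$.
\end{Example}

\begin{Example}[The term $L^2\rho^2$]\label{ex:floor}
Let $F=\rho^2\cos(x/\rho)$ and $x^0=\rho$. The ascent step lands on the critical point $0$, so the model never moves. Then $A_T=(\sin1)^2/T$, while $F^*=2/T$ and $\cR=\cO(T^{-3/2})$.
\end{Example}

\begin{Example}[The step-size condition]\label{ex:step}
Let $F=Lx^2/2$ with $L=900$ and $x^0=1$. Let $Q(x)=(1\pm\sqrt q)x$ with a uniform sign and $q=3\sqrt T$. All step-size conditions of \cite{gu} hold for $T\ge576$, and $\cR\to0$. The perturbed model $y$ satisfies $|y|\ge|x^t|$, so
\begin{equation*}
\E_t(x^{t+1})^2=\Big(x^t-\frac y{\sqrt T}\Big)^2+\frac{3y^2}{\sqrt T}\ge\Big(1+\frac1{\sqrt T}\Big)(x^t)^2 .
\end{equation*}
Hence $A_T\ge(1+T^{-1/2})^T/T\to\infty$.
\end{Example}

\section{Conclusion}
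\noindent Under bounded variance, both convergence rates of FedSynSAM follow from a triangle inequality at the clients, a variance computation at the server, and the descent inequality. The argument uses only the length of the perturbation. Explaining the gains from synthetic data observed in \cite{gu} will need an analysis that is sensitive to its direction.

\begin{thebibliography}{99}
\bibitem{fedavg} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{fedpaq} A. Reisizadeh, A. Mokhtari, H. Hassani, A. Jadbabaie, and R. Pedarsani, ``FedPAQ: A communication-efficient federated learning method with periodic averaging and quantization,'' in \emph{AISTATS}, 2020.
\bibitem{gu} Y. Gu, R. Jin, Z. Zhang, and H. Dai, ``Gradient compression may hurt generalization: A remedy by synthetic data guided sharpness aware minimization,'' arXiv:2602.11584, 2026.
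\bibitem{sam} P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur, ``Sharpness-aware minimization for efficiently improving generalization,'' in \emph{ICLR}, 2021.
\bibitem{qu} Z. Qu, X. Li, R. Duan, Y. Liu, B. Tang, and Z. Lu, ``Generalized federated learning via sharpness aware minimization,'' in \emph{ICML}, 2022.
\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{ICML}, 2020.
\bibitem{yang} H. Yang, M. Fang, and J. Liu, ``Achieving linear speedup with partial worker participation in non-IID federated learning,'' in \emph{ICLR}, 2021.
\bibitem{fedcom} F. Haddadpour, M. M. Kamani, A. Mokhtari, and M. Mahdavi, ``Federated learning with compression: Unified analysis and sharp guarantees,'' in \emph{AISTATS}, 2021.
\bibitem{fedvarp} D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi, ``FedVARP: Tackling the variance due to partial client participation in federated learning,'' arXiv:2207.14130, 2022.
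\bibitem{wang} Z. Wang, K. Huang, K. H. Johansson, and S. Pu, ``On federated averaging with partial participation under the ABC variance condition,'' arXiv:2611.14239, 2026.
\bibitem{morishita} G. Morishita, ``Who trains matters: Federated learning under enrollment and participation selection biases,'' arXiv:2604.26604, 2026.
\bibitem{biased} A. Ajalloeian and S. U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.
\bibitem{khanh} P. D. Khanh, H.-C. Luong, B. S. Mordukhovich, and D. B. Tran, ``Fundamental convergence analysis of sharpness-aware minimization,'' arXiv:2401.08060, 2024.
\bibitem{adly} S. Adly and B. K. Le, ``Stationarity floors and vanishing perturbations in sharpness-aware minimization,'' arXiv:2608.06692, 2026.
\bibitem{siyun} D. Si and C. Yun, ``Practical sharpness-aware minimization cannot converge all the way to optima,'' arXiv:2306.09850, 2023.
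\bibitem{lesam} Z. Fan, S. Hu, J. Yao, G. Niu, Y. Zhang, M. Sugiyama, and Y. Wang, ``Locally estimated global perturbations are better than local perturbations for federated sharpness-aware minimization,'' in \emph{ICML}, 2024.
\bibitem{vssam} B. Xiao, Y. Gao, B. Li, W. Ni, X. Wang, and T. Q. S. Quek, ``FedVSSAM: Mitigating flatness incompatibility in sharpness-aware federated learning,'' arXiv:2605.09144, 2026.
\bibitem{fedfft} L. Yuan, Y. Yang, and D. Guo, ``FedFFT: Taming client drift in federated SAM via spectral perturbation filtering,'' arXiv:2607.04170, 2026.
\end{thebibliography}

\appendices
\section{Convergence Analysis}
\subsection{Technical Preliminaries}
\noindent We use the triangle inequality for $\|\cdot\|_t$, the bounds $\|\E_t\bm x\|\le\|\bm x\|_t$ and $(x_1+\dots+x_m)^2\le m\sum_j x_j^2$, and the consequence of Assumption~\ref{a1} that
\begin{equation}\label{smooth}
|F(\bm x+\bm y)-F(\bm x)-\langle\nabla F(\bm x),\bm y\rangle|\le\tfrac L2\|\bm y\|^2 .
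\end{equation}

\subsection{Proof of Lemma \ref{lem:local}}
Write $\tg_{i,k}=\nabla F_i(\w)+\bm n_{i,k}+\bm r_{i,k}$. In case (a) of Assumption~\ref{a3}, $\bm r_{i,k}=\nabla F_i(\tw_{i,k})-\nabla F_i(\w)$. In case (b), $\bm r_{i,k}$ is the sum of $\nabla F_i(\w_{i,k})-\nabla F_i(\w)$ and $\nabla F(\tw_{i,k},\xi_{i,k})-\nabla F(\w_{i,k},\xi_{i,k})$. In both cases
\begin{equation*}
\|\bm r_{i,k}\|\le L\|\w_{i,k}-\w\|+L\rho=a\|\bm d_{i,k}\|+L\rho .
\end{equation*}
Induction on $k$ now shows that $D<\infty$, and $\|\bm r_{i,k}\|_t\le B$. Consider
\begin{equation}\label{split}
\bm d_{i,k}=\frac kK\nabla F_i(\w)+\frac1K\sum_{j<k}\bm n_{i,j}+\frac1K\sum_{j<k}\bm r_{i,j}.
\end{equation}
The $\bm n_{i,j}$ are martingale differences in $j$, so they are centered and orthogonal. The three terms of \eqref{split} therefore have $\|\cdot\|_t$-norms at most $G+\sigma_g$, $\tau$ and $B$. Taking $k=K$ gives \eqref{local}. Taking the maximum over $i$ and $k$ gives
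\begin{equation*}
D\le G+\sigma_g+\tau+L\rho+aD .
\end{equation*}
Since $a\le1/10$ and $4(10/9)^2\le5$, \eqref{Dbound} follows. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:server}}
Given $\bm d_{i,K}$, the vector $\bm v_i$ has mean $\bm d_{i,K}$ and variance at most $q\|\bm d_{i,K}\|^2$. Hence $\E_t\bm v=\frac1N\sum_i\E_t\bm d_{i,K}$, and \eqref{local} bounds the bias by $B$.

Let $\bm c_i=\nabla F_i(\w)$ if $S=N$, and $\bm c_i=\nabla F(\w)$ if $S<N$. In both cases $\sum_{i\in\cS}\bm c_i=S\nabla F(\w)$ for every $\cS$. So, with $\bm z_i=\bm v_i-\bm c_i$ and $\bm z=\sum_{i\in\cS}\bm z_i$, we have $\Var_t\bm z=S^2\Var_t\bm v$. By \eqref{local} and Assumption~\ref{a2},
\begin{equation}\label{zi}
\begin{aligned}
\|\bm z_i\|_t^2&=\|\bm v_i-\bm d_{i,K}\|_t^2+\|\bm d_{i,K}-\bm c_i\|_t^2\\
&\le qD^2+(\chi\sigma_g+\tau+B)^2 .
\end{aligned}
\end{equation}
The $\bm z_i$ are independent of one another and of $\cS$. Two given clients are both sampled with a common probability $p\le(S/N)^2$, where we set $p=0$ if $N=1$. Thus
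\begin{align*}
\|\bm z\|_t^2&=\frac SN\sum_i\|\bm z_i\|_t^2+p\sum_{i\ne j}\langle\E_t\bm z_i,\E_t\bm z_j\rangle\\
&\le S\max_i\|\bm z_i\|_t^2+p\Big\|\sum_i\E_t\bm z_i\Big\|^2 .
\end{align*}
The last term is at most $\|\E_t\bm z\|^2$. Hence $S\Var_t\bm v\le\max_i\|\bm z_i\|_t^2$, and \eqref{zi} gives the claim. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}
The step-size conditions say that $a\le1/10$, $\lambda\le L\eta\le1$ and $q\lambda\le1/50$. So $\delta:=8a^2+q\lambda\le1/10$. With $V=3\lambda(\chi\sigma_g^2+\tau^2)$,
\begin{align*}
&\tfrac2\eta\big(\E_tF(\w^{t+1})-F(\w)\big)\\
&\quad\overset{\text{(a)}}\le-2\langle\nabla F(\w),\E_t\bm v\rangle+\|\E_t\bm v\|^2+L\eta\Var_t\bm v\\
&\quad=-G^2+\|\E_t\bm v-\nabla F(\w)\|^2+\lambda S\Var_t\bm v\\
&\quad\overset{\text{(b)}}\le-G^2+4B^2+q\lambda D^2+V\\
&\quad\overset{\text{(c)}}\le-G^2+\delta D^2+8L^2\rho^2+V\\
&\quad\overset{\text{(d)}}\le-\tfrac12G^2+5\delta(\sigma_g^2+\tau^2)+\tfrac{17}2L^2\rho^2+V .
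\end{align*}
Here (a) uses \eqref{step}, \eqref{smooth} and $L\eta\le1$; (b) uses Lemma~\ref{lem:server} and $\lambda\le1$; (c) uses $B^2\le2a^2D^2+2L^2\rho^2$; and (d) uses \eqref{Dbound} and $5\delta\le1/2$. In particular, every $\E F(\w^t)$ is finite. Take expectations, sum over $0\le t<T$, use $F(\w^0)-\E F(\w^T)\le F_0$, and multiply by $2/T$. The result is \eqref{main}. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:rates}}
Under \eqref{schedule},
\begin{equation*}
a^2=\rho^2=\frac1T,\qquad L\eta=\sqrt{\frac{KS}T},\qquad \lambda=\sqrt{\frac K{TS}} .
\end{equation*}
The lower bound on $T$ gives the step-size conditions of Theorem~\ref{thm:main}, and also $1/T\le\lambda$. By \eqref{smooth}, $F(\tw^0)\ge F(\w^0)-L\rho^2/2$, that is,
\begin{equation}\label{F0}
F_0\le F^*+\frac L{2T}.
\end{equation}
Apply Theorem~\ref{thm:main} with these parameters to $T+2$ rounds and discard the terms $t=0,1$. Using $(T+2)/T\le1.02$, \eqref{F0} and $a^2/K\le\lambda/K=1/\sqrt{TKS}$, we obtain \eqref{rate}.

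It remains to compare \eqref{rate} with $\cR$. The first term of $\cR$ is $F^*L/\sqrt{TKS}$. Since $2\sigma_g^2\le\gamma$ and $1/T\le\lambda$, the quantity $\sigma_g^2/T+\chi\lambda\sigma_g^2$ is at most the second term of $\cR$, and $q\lambda\sigma_g^2$ is at most $L$ times the fourth. What is left is
\begin{equation*}
\frac{L^2}T+\frac{(1+q)\sigma^2}{\sqrt{TKS}}=\frac{L^2\sqrt{KS/T}+(1+q)\sigma^2}{LF^*}\cdot\frac{F^*L}{\sqrt{TKS}} .
\end{equation*}
For $T\ge L/F_0$, \eqref{F0} gives $F^*\ge F_0/2$, which proves \eqref{recover}. Since $KS\le T$, the factor in \eqref{recover} is bounded in terms of $L$, $F_0$, $q$ and $\sigma$ alone. \hfill$\Box$

\end{document}
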